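\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[hmargin=3.25cm,vmargin=3.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathbf{\Omega}}
\newcommand{\Sp}{\mathcal{S}_p}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\opnorm}[1]{\|{#1}\|_{\mathsf{op}}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}

\title{Optimal Convexification of the Log-Shift Penalty\\ for Multiple Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log-shift penalty estimates several related Gaussian graphical models with little shrinkage of strong edges. Zhu and Barber showed that the penalized likelihood is convex on a spectral ball if the shift $\beta$ is large enough. We find the exact threshold $\beta_\star$ and extend their theorem to every $\beta>0$. For $r=\beta/\beta_\star<1$, a single convex program matches the objective value of every feasible point, up to $\psi(r)=(1-r^2)/(2r)-\log(1/r)$ penalty units for each edge of that point. This constant is optimal: for every $r<1$, achieving a smaller one is NP-hard. Under randomized reductions, the same holds for iid data from sparse, well-conditioned, high-dimensional models.
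\end{abstract}

\section{Introduction and background}

A Gaussian graphical model (GGM) describes a vector $X\sim N(0,\Omega^{-1})$ in $\R^p$ through the zero pattern of its precision matrix $\Omega$. The nonzero off-diagonal entries are the edges of the conditional dependence graph. The graphical Lasso \cite{glasso} estimates $\Omega$ by adding an $\ell_1$ penalty to the negative log-likelihood. This gives a convex problem, but it biases the large entries toward zero.

\paragraph{Multiple graphs}
Consider $K$ data sets on the same $p\geq2$ variables, with sample sizes $n_k$, sample covariances $S^{(k)}$, and log-likelihoods
\[L_k(\Omega^{(k)})=\tfrac{n_k}{2}\log\det\Omega^{(k)}-\tfrac{n_k}{2}\inner{S^{(k)}}{\Omega^{(k)}}.\]
Let $\Sp$ be the set of tuples $\bO=(\Omega^{(1)},\dots,\Omega^{(K)})$ of positive definite matrices, and let $\bO_{ij}\in\R^K$ collect their $(i,j)$ entries. Building on the group graphical Lasso \cite{danaher} and the logarithmic penalty of \cite{candes}, \citet{zb} minimize
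\begin{equation}\label{eq:F}
F(\bO)=-\sum_kL_k(\Omega^{(k)})+\gamma\beta\sum_{i<j}g(t_{ij}),\qquad g(t)=\log(1+t),\quad t_{ij}=\frac{f(\bO_{ij})}{\beta}.
\end{equation}
Here $\gamma,\beta>0$, and $f$ is a convex regularizer such as the sparse group Lasso norm $\nu\norm{\cdot}_1+(1-\nu)\norm{\cdot}_2$. We call $t_{ij}=t_{ij}(\bO)$ the \emph{strength} of the pair $(i,j)$, and write $\norm{\bO}_0$ for the number of pairs $i<j$ with positive strength.

\paragraph{The convexity condition}
Lowering $\beta$ reduces the bias and makes the penalty more concave. Theorem 1 of \cite{zb} gives a range of $\beta$ in which $F$ is still convex on
\[\Sp(b)=\{\bO\in\Sp:\opnorm{\Omega^{(k)}}\leq b_k\text{ for all }k\}.\]
For nonnegative $L$-Lipschitz $f$, their argument yields the range
\begin{equation}\label{eq:zb}
\beta\geq\gamma L^2\max_k b_k^2/n_k.
\end{equation}
(The statement in \cite{zb} has an extra factor $1/2$ on the right, which must be removed; see Section~\ref{sec:examples}.) The theorem gives no guarantee for smaller $\beta$, although its authors point out that such values may work better in practice.

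\paragraph{Contributions}
We replace \eqref{eq:zb} by a condition $\beta\geq\beta_\star$ that is necessary and sufficient whenever $f$ is a norm. We then construct a function $\overline F\geq F$ that is convex for every $\beta>0$ and equals $F$ for $\beta\geq\beta_\star$. For any data, a minimizer $\overline\bO$ of $\overline F$ satisfies
\begin{equation}\label{eq:main}
F(\overline\bO)\leq F(\bO)+\psi(\beta/\beta_\star)\,\gamma\beta\,\norm{\bO}_0\qquad\text{for all }\bO\in\Sp(b),
\end{equation}
where
\[\psi(r)=\frac{1-r^2}{2r}-\log\frac1r\quad\text{for }r<1,\qquad\psi(r)=0\quad\text{for }r\geq1.\]
Finally, we prove that no polynomial-time algorithm can lower $\psi(r)$ at any $r<1$, unless $\mathrm{P}=\mathrm{NP}$. Thus minimizing $F$ becomes hard exactly where convexity ends, and \eqref{eq:main} is the best guarantee of its form beyond that point.

\subsection{Outline}
Section~\ref{sec:method} defines $\beta_\star$ and $\overline F$ and reviews related work. Section~\ref{sec:optim} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discuss} concludes. The proofs are in Appendix~\ref{app:proofs}.

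\section{Methodology}\label{sec:method}

\subsection{A convex majorant for multiple GGMs}
Throughout, $f:\R^K\to[0,\infty)$ is convex, Lipschitz and nonconstant. The curvature of the likelihood on $\Sp(b)$ is measured by the norm $\norm{y}_\star=(\sum_kn_ky_k^2/b_k^2)^{1/2}$. Let $L_\star$ be the smallest Lipschitz constant of $f$ in this norm, and set
\[\beta_\star=\gamma L_\star^2,\qquad r=\beta/\beta_\star.\]
Let $\mu_r(t)=\int_0^t(1-rv)_+\,\mathsf{d}v$ be the minimax concave penalty (MCP) of \citet{zhang}. We define
\[\overline g=\max\{g,\mu_r\},\qquad\overline F(\bO)=-\sum_kL_k(\Omega^{(k)})+\gamma\beta\sum_{i<j}\overline g(t_{ij}).\]

\subsection{Sparsity and shrinkage under the majorant}\label{sec:shrink}
Write $e_r=\overline g-g$ for the added penalty. If $r\geq1$, then $(1-rt)_+\leq1/(1+t)$, so $e_r=0$ and $\overline F=F$. If $r<1$, then
\[(\mu_r-g)'(t)=t\Big(\frac1{1+t}-r\Big)\quad\text{for }t\leq1/r,\]
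and the derivative is negative for $t>1/r$. So $\mu_r-g$ increases from zero until $t=1/r-1$, and then decreases to $-\infty$. It follows that $e_r$ is positive exactly on a bounded interval $(0,t_0)$, and
\begin{equation}\label{eq:max}
\max_te_r(t)=e_r(1/r-1)=\psi(r).
\end{equation}
The slope at zero, which governs sparsity, is unchanged. Edges of strength at least $t_0$ receive exactly the log-shift penalty.

\subsection{Other related work}
Balancing the curvature of a loss against the concavity of a penalty is central to the work of Loh and Wainwright \cite{lw15,lw17}, who use a spectral constraint in \cite{lw17} to make the single-graph problem convex. \citet{fjsz} report that this constraint is restrictive and that nonconvex settings often perform better. Under assumptions on the underlying model, stationary points \cite{lw15} and iterated convex relaxations \cite{fxz,sun} are accurate estimators. Our question is different: how low an objective value can be guaranteed for arbitrary data?

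The MCP has been used to preserve convexity \cite{selesnick}, and it arises from perspective relaxations and quadratic envelopes of the $\ell_0$ penalty \cite{dong,carlsson}. Those relaxations lie below the objective. Ours lies above it, which is why the error in \eqref{eq:main} depends only on the sparsity of the comparator.

The closest hardness results are those of \citet{huo} and \citet{chen}. The latter prove that regression with a general concave penalty is hard to approximate within a large additive error. They do not relate this error to the curvature of the loss or give a matching algorithm. Like them, we use the loss to enforce linear constraints. Encoding Label Cover by linear equations with sparse solutions is due to \citet{abss}, and decoding by random choices from short lists is standard (see \cite{feige}). What we add is a soundness bound that yields the exact constant, and an embedding into the Gaussian likelihood that preserves this constant under sampling noise.

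\section{Convexity and optimization}\label{sec:optim}

\subsection{Convexity}

\begin{theorem}\label{thm:convex}
For every $\beta>0$, the function $\overline F$ is convex on $\Sp(b)$. In particular, $F$ is convex on $\Sp(b)$ if $\beta\geq\beta_\star$, and it is strictly convex if $\beta>\beta_\star$. If $f$ is a norm and $\beta<\beta_\star$, then $F$ is not convex on $\Sp(b)$, whatever the data.
\end{theorem}

Since $L_\star^2\leq L^2\max_kb_k^2/n_k$, this contains the sufficient condition \eqref{eq:zb}.

\subsection{Optimization via a single convex program}
For statements about running time, we fix $K$, a norm $f$, positive integers $n_k^0$, and positive rationals $b_k,\gamma^0,\beta^0$. An input consists of rational matrices $S^{(k)}\succeq0$ and integers $N,\ell\geq1$, which specify
\begin{equation}\label{eq:family}
n_k=N^2n_k^0,\qquad\gamma=N\ell\,\gamma^0,\qquad\beta=\ell\beta^0/N.
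\end{equation}
All these inputs have the same ratio $r$. Taking $\ell=1$ keeps $\gamma\beta$ fixed, while $\ell\asymp\sqrt{\log p}$ gives the usual tuning $\gamma\asymp\sqrt{n_k\log p}$. We assume that $f$ and the constant $r$ can be evaluated to any number of digits in polynomial time. This holds for the sparse group Lasso norm with rational $\nu$, where $r$ is algebraic.

\begin{theorem}\label{thm:alg}
Every minimizer $\overline\bO$ of $\overline F$ on $\Sp(b)$ satisfies
\begin{equation}\label{eq:oracle}
F(\overline\bO)\leq F(\bO)+\gamma\beta\sum_{i<j}e_r(t_{ij}(\bO))\qquad\text{for all }\bO\in\Sp(b),
\end{equation}
and hence satisfies \eqref{eq:main}. In the setting \eqref{eq:family}, a point of $\Sp(b)$ satisfying \eqref{eq:oracle} up to an additive $\eta\in(0,1)$ can be computed in time polynomial in the input size and $\log(1/\eta)$.
\end{theorem}

In particular, suppose that $r<1$ and that some minimizer of $F$ on $\Sp(b)$ has no strength in $(0,t_0)$. Then the convex program solves the nonconvex problem exactly.

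\subsection{Optimality among polynomial-time algorithms}
A \emph{tolerance} is a bounded function $e:[0,\infty)\to[0,\infty)$ that is continuous on $(0,\infty)$ and has $e(0)=0$. We call $\widetilde\bO$ \emph{$e$-accurate} if
\begin{equation}\label{eq:accurate}
F(\widetilde\bO)\leq F(\bO)+\gamma\beta\Big(1+\sum_{i<j}e(t_{ij}(\bO))\Big)\qquad\text{for all }\bO\in\Sp(b).
\end{equation}
The term $1$ leaves room for numerical error. By Theorem~\ref{thm:alg}, the tolerance $e_r$ is attainable in polynomial time. Our last theorem says that it cannot be lowered at any point of $(0,1/r]$.

\begin{theorem}\label{thm:hard}
In the setting \eqref{eq:family}, let $r<1$, and let $e$ be a tolerance with $e(t)<e_r(t)$ for some $t\in(0,1/r]$.
\begin{enumerate}
\item[(a)] Computing an $e$-accurate point is NP-hard. This holds even if $\ell=1$, $p<\min_kn_k$, and the output may be any point of $\Sp$.
\item[(b)] There are constants $\kappa$ and $A_0$ such that the following holds for each integer $A\geq A_0$. Consider inputs with $\ell=A\lceil\sqrt{\log_2p}\,\rceil$ in which the $k$th data set consists of $n_k$ iid draws from $N(0,(\Omega_*^{(k)})^{-1})$, where
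\[(b_k/\kappa)I\preceq\Omega_*^{(k)}\preceq b_kI,\qquad d^4\leq n_k\leq\sqrt p,\]
and $d$ is the maximum degree of the true graphs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm returns an $e$-accurate point of $\Sp(b)$ with probability at least $3/4$ under every such model.
\end{enumerate}
\end{theorem}

In (a), the condition $p<\min_kn_k$ ensures that each $S^{(k)}$ is the sample covariance of some data set. In (b), the observations are recorded to $p$ binary places.

\begin{corollary}\label{cor}
Assume $\mathrm{P}\neq\mathrm{NP}$, and consider the setting \eqref{eq:family}.
\begin{enumerate}
\item[(i)] For $c\geq0$, the tolerance equal to $c$ on $(0,\infty)$ is attainable in polynomial time if and only if $c\geq\psi(r)$. In particular, $F$ can be minimized on $\Sp(b)$ to within $\gamma\beta$ in polynomial time if and only if it is convex there.
\item[(ii)] If $r\geq2/5$, a tolerance $e$ is attainable in polynomial time if and only if $e\geq e_r$ everywhere.
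\item[(iii)] If $\Sp(b)$ is replaced by $\Sp$ in \eqref{eq:accurate}, no tolerance is attainable in polynomial time.
\end{enumerate}
\end{corollary}

\section{Examples}\label{sec:examples}

\paragraph{The threshold}
For $f=\norm{\cdot}_2$ we have $\beta_\star=\gamma\max_kb_k^2/n_k$, which agrees with \eqref{eq:zb}. For $f=\norm{\cdot}_1$, Cauchy--Schwarz gives $\beta_\star=\gamma\sum_kb_k^2/n_k$. Condition \eqref{eq:zb} then requires $\beta\geq\gamma K\max_kb_k^2/n_k$, which is up to $K$ times larger.

\paragraph{The factor of two}
Take $K=1$, $f=|\cdot|$, $b=1$, $\gamma=n$ and $\beta=1/2$. These values meet the condition as printed in \cite{zb}. Along the segment $\left(\begin{smallmatrix}0.9&t\\t&0.9\end{smallmatrix}\right)$, $0\leq t\leq0.1$, the second derivative of $F$ tends to $n(1/0.81-2)<0$ as $t\downarrow0$, so $F$ is not convex. The discrepancy arises because a Hessian bound of $1/b^2$ allows one to subtract only $\norm{\Omega}_F^2/(2b^2)$.

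\paragraph{The size of the loss}
Near the threshold, $\psi(r)\sim(1-r)^3/6$. Numerically, $\psi(0.9)\approx0.0002$, $\psi(0.5)\approx0.057$ and $\psi(0.1)\approx2.6$. For comparison, one edge of strength $1$ contributes $\log2\approx0.69$ to the penalty, in the same units of $\gamma\beta$.

\section{Discussion}\label{sec:discuss}
The ratio $\beta/\beta_\star$ determines both whether the log-shift objective is convex and how well it can be minimized efficiently. Moving moderately past the threshold costs little, whereas dropping the spectral bound rules out every constant per-edge guarantee. The lower bounds concern objective values and do not say that estimation is hard. The constant $\psi(r)$ is optimal for all $r$, but for $r<2/5$ we have not determined the best tolerance at strengths above $1/r$.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
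For sufficiency we follow the curvature comparison in \cite{zb}. If $0\prec\Omega\preceq b_kI$, the second derivative of $-\log\det$ at $\Omega$ in a symmetric direction $\Delta$ is
\begin{equation}\label{eq:hess}
\tr(\Omega^{-1}\Delta\Omega^{-1}\Delta)\geq\norm{\Delta}_F^2/b_k^2.
\end{equation}
Hence $-\sum_kL_k(\Omega^{(k)})-\frac14\sum_{i,j}\norm{\bO_{ij}}_\star^2$ is convex on $\Sp(b)$.

Put $\bar r=\min\{r,1\}$. By Lemma~\ref{lem:scalar} below and the convexity of $f$, for $x,y\in\R^K$ and $\lambda\in[0,1]$,
\begin{align*}
\overline g\Big(\frac{f(\lambda x+(1-\lambda)y)}\beta\Big)
&\leq\overline g\Big(\frac{\lambda f(x)+(1-\lambda)f(y)}\beta\Big)\\
&\leq\lambda\overline g\Big(\frac{f(x)}\beta\Big)+(1-\lambda)\overline g\Big(\frac{f(y)}\beta\Big)+\frac{\bar r\lambda(1-\lambda)L_\star^2}{2\beta^2}\norm{x-y}_\star^2.
\end{align*}
The norm $\norm{\cdot}_\star$ comes from an inner product, and $\gamma L_\star^2/\beta=1/r$. So this inequality says that $\gamma\beta\,\overline g(f(x)/\beta)+\frac{\bar r}{2r}\norm{x}_\star^2$ is convex in $x$. Summing over $i<j$ and adding the likelihood part, we find that
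\[\overline F(\bO)-\frac14\sum_i\norm{\bO_{ii}}_\star^2-\frac12\Big(1-\frac{\bar r}r\Big)\sum_{i<j}\norm{\bO_{ij}}_\star^2\]
is convex. Thus $\overline F$ is convex, and strictly so if $r>1$. Recall that $\overline F=F$ when $r\geq1$.

Now let $f$ be a norm and $r<1$. There is $\omega\in\R^K$ with $f(\omega)=L_\star\norm{\omega}_\star=1$. Fix $\theta\in(\sqrt r,1)$. Let $\Omega^{(k)}(t)$ be $\theta b_kI$ with $t\omega_k$ added to entries $(1,2)$ and $(2,1)$. For small $t\geq0$ this point lies in $\Sp(b)$, and up to an affine function of $t$,
\[F(\bO(t))=-\sum_k\frac{n_k}2\log\Big(1-\frac{t^2\omega_k^2}{\theta^2b_k^2}\Big)+\gamma\beta\log(1+t/\beta).\]
As $t\downarrow0$, the second derivative tends to $\norm{\omega}_\star^2/\theta^2-\gamma/\beta=(\gamma/\beta)(r/\theta^2-1)<0$.
\end{proof}

\begin{lemma}\label{lem:scalar}
On $[0,\infty)$, the function $\overline g$ is nondecreasing and $\overline g(t)+\min\{r,1\}\,t^2/2$ is convex.
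\end{lemma}
\begin{proof}
Both $g$ and $\mu_r$ are nondecreasing. If $r\geq1$, then $\overline g=g$ and $g''\geq-1$.

Let $r<1$. The function $\mu_r(t)+rt^2/2$ is convex on $[0,\infty)$, and $g(t)+rt^2/2$ is convex on $[r^{-1/2}-1,\infty)$. So their maximum is convex on the latter interval. It is also convex on $[0,r^{-1}-1]$, where $\overline g=\mu_r$ by Section~\ref{sec:shrink}. These two intervals overlap in an interval of positive length, so the maximum is convex on their union.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
A minimizer exists, since $\Sp(b)$ is bounded and $\overline F$ is continuous and tends to $+\infty$ at singular matrices. The chain $F(\overline\bO)\leq\overline F(\overline\bO)\leq\overline F(\bO)$ gives \eqref{eq:oracle}, and \eqref{eq:max} then gives \eqref{eq:main}.

For the running time, it suffices to minimize $\overline F$ to within $\eta$. Let $\mathbf B=(b_1I,\dots,b_KI)$ and $W=\frac12\sum_kn_kb_k\tr S^{(k)}$. On $\Sp(b)$ we have $\overline F\geq-\frac p2\sum_kn_k\log b_k=\overline F(\mathbf B)-W$. Put $a=\eta/(2W+2)$. By convexity, $(1-a)\overline\bO+a\mathbf B$ is within $\eta/2$ of optimal, so we may restrict to the convex body
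\[\{\bO:ab_kI\preceq\Omega^{(k)}\preceq b_kI\text{ for all }k\}.\]
This body has explicit inscribed and circumscribed balls and a polynomial-time membership test. On it, $\overline F$ is convex, can be evaluated in polynomial time, and has a Lipschitz constant of polynomial bit length. The ellipsoid method, applied to the epigraph, minimizes such a function to within $\eta/2$ in polynomial time \cite[Section 4.3]{gls}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from Label Cover. An instance is a bipartite graph on $U\cup V$, in which all vertices of $U$ have the same positive degree, together with a map $\pi_{uv}:\Lambda\to\Lambda'$ for each edge $uv$. A labeling assigns labels in $\Lambda$ to $U$ and labels in $\Lambda'$ to $V$. It satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. The value of the instance is the largest fraction of edges satisfied by one labeling. We use the following consequence of the PCP and parallel repetition theorems \cite{almss,raz} (see also \cite{feige}).
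\begin{quote}
For every $\delta>0$ there are finite sets $\Lambda,\Lambda'$ for which it is NP-hard to distinguish instances of value $1$ from instances of value at most $\delta$.
\end{quote}

\emph{Step 1: constants.}
For $\rho>0$ and $t\in\R$, define
\[h_\rho(t)=\tfrac\rho2t^2-t+g(|t|).\]
At the point $t$ in the hypothesis we have $e_r(t)>0$ and $t\leq1/r$, so $e_r(t)=-h_r(t)$. By continuity, there are rationals $R,\epsilon>0$ with
\[h_r(R)+e(R)\leq-7\epsilon.\]
Take $\delta=\delta(r,R,\epsilon)$ from Lemma~\ref{lem:sound} below, the corresponding $\Lambda,\Lambda'$, and an integer $M\geq4|\Lambda|/(r\epsilon)$. For a rational $\zeta$ with $0<\zeta\leq\min\{1/4,\epsilon/|\Lambda|\}$, put
\[\theta=1-\zeta,\qquad\xi=\zeta r/4,\qquad r_+=r(1+\zeta)^2/\theta^3,\]
and pick a rational $\rho\in[(1-2\zeta)r,\theta r]$.

Next choose $z\in\mathbb Q^K$ and $\omega\in\R^K$ with
\begin{equation}\label{eq:z}
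|\inner zy|\leq f(y)\leq L_\star\norm y_\star\ \text{ for all }y,\qquad\inner z\omega=1,\qquad f(\omega)=L_\star\norm\omega_\star\leq1+\zeta.
\end{equation}
To do so, start from $\omega_0$ with $f(\omega_0)=L_\star\norm{\omega_0}_\star=1$. Rational points are dense in the dual unit ball of $f$, so one of them has $\inner z{\omega_0}\geq1/(1+\zeta)$. Set $\omega=\omega_0/\inner z{\omega_0}$. The norm $L_\star\norm\cdot_\star$ does not depend on $N$ or $\ell$, so neither do $z$ and $\omega$.

Let $R'=Rf(\omega)\in[R,(1+\zeta)R]$. We fix $\zeta$ small enough that
\begin{equation}\label{eq:zeta}
\tfrac{r_+}2R^2-R+\tfrac{r_+-\rho}2MR^2+g(R')+e(R')+\xi R'\leq-6\epsilon.
\end{equation}
This is possible because the left side tends to $h_r(R)+e(R)$ as $\zeta\to0$.

\medskip\emph{Step 2: the instance.}
Given a Label Cover instance, let $s=|U|$ and $m=s|\Lambda|$. Asymptotic notation refers to $m\to\infty$. We may assume that $m$ is large, since instances with bounded $m$ can be solved by enumerating the labels of $U$.

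For $x\in\R^{U\times\Lambda}=\R^m$, write $x_u=(x_{ua})_{a\in\Lambda}$, and define $\pi_{uv}x_u\in\R^{\Lambda'}$ by $(\pi_{uv}x_u)_{a'}=\sum_{a:\pi_{uv}(a)=a'}x_{ua}$. Consider the affine space
\begin{equation}\label{eq:A}
\mathcal A=\Big\{x:\ \sum_ax_{ua}=R\text{ for all }u,\quad\pi_{uv}x_u=\pi_{u'v}x_{u'}\text{ for all edges }uv,\,u'v\Big\}.
\end{equation}
A labeling that satisfies all edges gives a point $x^*\in\mathcal A$ with $s$ entries equal to $R$ and all others zero. Let $x^0$ be the point of $\mathcal A$ nearest the origin. If $\mathcal A$ is empty or $\norm{x^0}_2^2>R^2s$, the value is not $1$ and we stop. Otherwise let $Q$ be the orthogonal projection onto the normal space of $\mathcal A$. Then $Qx^0=x^0$ and $\dist(x,\mathcal A)=\norm{Qx-x^0}_2$. Both $Q$ and $x^0$ are rational and computable in polynomial time. Set
\[\Gamma=I_m+MQ,\qquad w=\ones+\rho Mx^0,\qquad q=m^2,\qquad N=m^5.\]

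Take $T=1$ for part (a) and $T=m^{20}$ for part (b). The model has $p=T(m+q)$ nodes, divided into $T$ blocks. Each block has $m$ \emph{label nodes} and $q$ \emph{response nodes}. We take $\ell$ as in the theorem, so $\ell=O(\sqrt{\log m})$. Define
\[\Sigma_0^{(k)}=\frac1{\theta b_k}\,I_T\otimes\begin{pmatrix}\Gamma&0\\0&I_q\end{pmatrix},\qquad
P^{(k)}=\frac{\gamma z_k}{n_k}\,I_T\otimes\begin{pmatrix}0&w\ones^\top\\\ones w^\top&0\end{pmatrix},\]
and let $\Sigma^{(k)}=\Sigma_0^{(k)}-P^{(k)}$. Since $\norm w_2=O(\sqrt m)$, we have $\opnorm{P^{(k)}}=O(\ell m^{3/2}/N)=o(1)$. Also $1+\zeta<1/\theta\leq4/3$. Therefore, with $\kappa=2(1+M)$,
\begin{equation}\label{eq:spec}
\frac{1+\zeta}{b_k}I\preceq\Sigma^{(k)}\preceq\frac\kappa{b_k}I.
\end{equation}
Put $\Omega_0^{(k)}=(\Sigma_0^{(k)})^{-1}$ and $\Omega_*^{(k)}=(\Sigma^{(k)})^{-1}$.

For (a), we take $S^{(k)}=\Sigma^{(k)}$, and note that $p=m+m^2<n_k$. For (b), we draw the data from $N(0,\Sigma^{(k)})$. These models satisfy the conditions of the theorem, by \eqref{eq:spec} and because $d\leq2m^2$, $n_k=n_k^0m^{10}$ and $p\geq m^{22}$. In Steps 3--5 we assume that
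\begin{equation}\label{eq:noise}
\Big|\sum_kn_k(S^{(k)}-\Sigma^{(k)})_{ij}\,y_k\Big|\leq\xi\gamma f(y)\qquad\text{for all }i,j\text{ and all }y\in\R^K.
\end{equation}
This is trivial in (a). We verify it for (b) in Step 6.

\medskip\emph{Step 3: rewriting the objective.}
For positive definite matrices, let
\[D(\Omega,\Omega')=\inner{(\Omega')^{-1}}{\Omega-\Omega'}-\log\det\Omega+\log\det\Omega'.\]
This is the sum of $\lambda-1-\log\lambda\geq0$ over the eigenvalues $\lambda$ of $(\Omega')^{-1}\Omega$.

Given $\bO$, let $\tau_{ij}=f((\bO-\bO_0)_{ij})/\beta$. For each response node $j$, let $x^{[j]}\in\R^m$ have entries $\inner z{\bO_{ij}}/\beta$, where $i$ runs over the label nodes in the block of $j$. Define
\[G(\bO)=\frac1{\gamma\beta}\Big(F(\bO)+\sum_kL_k(\Omega_0^{(k)})\Big),\qquad
\mathcal D=\frac1{2\gamma\beta}\sum_kn_kD(\Omega^{(k)},\Omega_0^{(k)}).\]
Substituting $S^{(k)}=\Sigma_0^{(k)}-P^{(k)}+(S^{(k)}-\Sigma^{(k)})$ and using \eqref{eq:noise} on the last term gives
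\begin{equation}\label{eq:G}
G(\bO)=\mathcal D-\sum_j\inner w{x^{[j]}}+\sum_{i<j}g(t_{ij})+\mathcal N,\qquad|\mathcal N|\leq\xi\sum_{i\leq j}\tau_{ij}.
\end{equation}
Sums over $j$ alone run over the $Tq$ response nodes. We also write $J_0=\frac{\rho M}2\norm{x^0}_2^2$.

\medskip\emph{Step 4: instances of value at most $\delta$.}
Let $\bO\in\Sp(b)$. We bound $\mathcal D$ in two ways. First, \eqref{eq:hess} and $\beta/(\gamma L_\star^2)=r$ give
\begin{equation}\label{eq:D1}
\mathcal D\geq\frac1{4\gamma\beta}\sum_{i,j}\norm{(\bO-\bO_0)_{ij}}_\star^2\geq\frac r4\sum_{i\leq j}\tau_{ij}^2.
\end{equation}
Second, list all label nodes before all response nodes, and write
\[\Omega^{(k)}=\begin{pmatrix}X_k&Y_k\\Y_k^\top&Z_k\end{pmatrix},\qquad\Gamma_T=I_T\otimes\Gamma.\]
The Schur complement formula for the determinant gives the identity
\[D(\Omega^{(k)},\Omega_0^{(k)})=D(X_k-Y_kZ_k^{-1}Y_k^\top,\theta b_k\Gamma_T^{-1})+D(Z_k,\theta b_kI)+\frac{\inner{\Gamma_T}{Y_kZ_k^{-1}Y_k^\top}}{\theta b_k}.\]
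Since $Z_k\preceq b_kI$, the right side is at least $\norm{\Gamma_T^{1/2}Y_k}_F^2/b_k^2$. Now apply $\norm y_\star\geq|\inner zy|/L_\star$ to each entry of the tuple $(\Gamma_T^{1/2}Y_k)_k$, and discard the entries that join different blocks. This yields
\begin{equation}\label{eq:D2}
\mathcal D\geq\frac1{2\gamma\beta L_\star^2}\Big\|\Gamma_T^{1/2}\sum_kz_kY_k\Big\|_F^2\geq\frac r2\sum_j\inner{x^{[j]}}{\Gamma x^{[j]}}.
\end{equation}
We insert $\zeta$ times \eqref{eq:D1} plus $\theta$ times \eqref{eq:D2} into \eqref{eq:G}, and obtain
\[G(\bO)\geq\sum_j\Big(\frac\rho2\inner{x^{[j]}}{\Gamma x^{[j]}}-\inner w{x^{[j]}}\Big)+\sum_{i<j}g(t_{ij})+\xi\sum_{i\leq j}(\tau_{ij}^2-\tau_{ij}).\]

Call a pair $i<j$ \emph{null} if it joins two different blocks or two response nodes. The last two sums are handled as follows.
\begin{itemize}
\item On a null pair $\bO_0$ vanishes, so $\tau_{ij}=t_{ij}$. Its contribution $g(t_{ij})+\xi(t_{ij}^2-t_{ij})$ is nonnegative, because $g(t)\geq t/2$ for $t\leq1$ and $t^2\geq t$ for $t\geq1$.
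\item There are at most $T(m^2+mq+q)\leq3Tmq$ other pairs $i\leq j$. Each has $\xi(\tau_{ij}^2-\tau_{ij})\geq-\xi/4$, so these terms total at least $-\zeta Tmq\geq-\epsilon Tqs$.
\item For a label node $i$ and a response node $j$ in the same block, $g(t_{ij})\geq g(|x^{[j]}_i|)$ by \eqref{eq:z}. The remaining penalty terms are nonnegative.
\end{itemize}
Thus $G(\bO)\geq\sum_jJ(x^{[j]})-\epsilon Tqs$, where
\[J(x)=\frac\rho2\inner x{\Gamma x}-\inner wx+\sum_ig(|x_i|)=\sum_ih_\rho(x_i)+\frac{\rho M}2\dist(x,\mathcal A)^2-J_0.\]
Lemma~\ref{lem:sound} gives $J\geq-J_0-2\epsilon s$, and so
\begin{equation}\label{eq:no}
G(\bO)\geq-Tq(J_0+3\epsilon s).
\end{equation}

In part (a), this bound extends to all of $\Sp$. Since $S^{(k)}=\Sigma^{(k)}$, dropping the penalty gives
\[2\gamma\beta\,G(\bO)\geq\sum_kn_k\big[D(\Omega^{(k)},\Omega_*^{(k)})-D(\Omega_0^{(k)},\Omega_*^{(k)})\big].\]
As $T=1$, each $P^{(k)}$ has rank at most two and norm $o(1)$, so $D(\Omega_0^{(k)},\Omega_*^{(k)})=o(1)$. If $\opnorm{\Omega^{(k)}}>b_k$ for some $k$, then $\Sigma^{(k)}\Omega^{(k)}$ has an eigenvalue above $1+\zeta$ by \eqref{eq:spec}. Hence $D(\Omega^{(k)},\Omega_*^{(k)})\geq\zeta-\log(1+\zeta)>0$. The ratios of the $n_k$ are fixed, so $G(\bO)>0$ for large $m$, and \eqref{eq:no} holds.

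\medskip\emph{Step 5: instances of value $1$.}
With $x^*$ as in Step 2, we use the comparator
\[\Omega^{(k)}=\Omega_0^{(k)}+\beta\omega_k\,I_T\otimes\begin{pmatrix}0&x^*\ones^\top\\\ones(x^*)^\top&0\end{pmatrix}.\]
Then $x^{[j]}=x^*$ for every response node $j$. In each block, $\Sigma_0^{(k)}\Omega^{(k)}$ has two eigenvalues $1\pm\sigma_k$ and all others equal to $1$, where
\[\sigma_k^2=\frac{\beta^2\omega_k^2\,q\,\inner{x^*}{\Gamma x^*}}{\theta^2b_k^2}=O(\ell^2m^3/N^2)=o(1).\]
For large $m$ we have $\sigma_k\leq\zeta$. Hence $0\prec\Omega^{(k)}\preceq(1+\zeta)\Omega_0^{(k)}\preceq b_kI$, so $\bO\in\Sp(b)$. Moreover $D(\Omega^{(k)},\Omega_0^{(k)})=-T\log(1-\sigma_k^2)\leq T\sigma_k^2/\theta$, and \eqref{eq:z} gives
\[\mathcal D\leq\frac{Tq\,\beta\norm\omega_\star^2}{2\gamma\theta^3}\inner{x^*}{\Gamma x^*}\leq Tq\,\frac{r_+}2\inner{x^*}{\Gamma x^*}.\]
Since $Qx^*=x^0$, we have $\inner{x^*}{\Gamma x^*}=R^2s+M\norm{x^0}_2^2$ and $\inner w{x^*}=Rs+\rho M\norm{x^0}_2^2$. Using $\norm{x^0}_2^2\leq R^2s$, we get
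\[\mathcal D-\sum_j\inner w{x^{[j]}}\leq-TqJ_0+Tqs\Big(\frac{r_+}2R^2-R+\frac{r_+-\rho}2MR^2\Big).\]

The comparator has $Tqs$ edges between label and response nodes, each of strength $R'$. These are the only pairs on which it differs from $\bO_0$, so $|\mathcal N|\leq\xi R'Tqs$. Its other edges join two label nodes in one block. There are at most $Tm^2$ of them, each of strength at most $f(b)/\beta=O(m^5)$. Since $e$ is bounded, \eqref{eq:G} and \eqref{eq:zeta} give
\begin{equation}\label{eq:yes}
\begin{split}
G(\bO)+1+\sum_{i<j}e(t_{ij})&\leq-Tq(J_0+6\epsilon s)+O(Tm^2\log m)\\
&\leq-Tq(J_0+5\epsilon s)
\end{split}
\end{equation}
for large $m$, because $qs=m^3/|\Lambda|$.

\medskip\emph{Step 6: conclusion.}
Let $\widetilde\bO$ be an $e$-accurate output. If the instance has value $1$, then $G(\widetilde\bO)\leq-Tq(J_0+5\epsilon s)$ by \eqref{eq:accurate} and \eqref{eq:yes}. If it has value at most $\delta$, then $G(\widetilde\bO)\geq-Tq(J_0+3\epsilon s)$ by \eqref{eq:no}. Evaluating $G(\widetilde\bO)$ to within $\epsilon/2$ distinguishes the two cases in polynomial time. This proves (a).

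For (b), we use the following tail bound \cite[Lemma 1]{rwry}. If $S$ is the sample covariance of $n$ iid draws from $N(0,\Sigma)$, then
\[\mathbb P\Big\{|S_{ij}-\Sigma_{ij}|>v\max_l\Sigma_{ll}\Big\}\leq4\exp(-c_0nv^2)\qquad\text{for }0<v\leq1,\]
where $c_0>0$ is an absolute constant. By \eqref{eq:spec} and a union bound, with probability at least $1-1/p$,
\[\max_{k,i,j}\,n_k\big|(S^{(k)}-\Sigma^{(k)})_{ij}\big|\leq C_1N\sqrt{\log p},\]
where $C_1$ does not depend on $m$ or $A$. We have $\gamma\geq A\gamma^0N\sqrt{\log p}$, and $f$ is equivalent to $\norm\cdot_1$. So on this event, \eqref{eq:noise} holds with $\xi/2$ in place of $\xi$, provided that $A$ is at least a constant $A_0$.

On the same event, rounding the observations to $p$ binary places changes each $n_kS^{(k)}_{ij}$ by $o(1)$, so \eqref{eq:noise} holds for the rounded data. These data can be simulated in polynomial time to within total variation distance $o(1)$. An algorithm as in (b) would therefore decide the Label Cover problem with probability at least $3/4-o(1)$, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
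\end{proof}

\begin{lemma}\label{lem:sound}
For $r\in(0,1)$ and $R,\epsilon>0$, there is $\delta=\delta(r,R,\epsilon)>0$ with the following property. Suppose that a Label Cover instance has value at most $\delta$, and that the space $\mathcal A$ in \eqref{eq:A} is nonempty. Let $s=|U|$ and $m=s|\Lambda|$. If $\rho\geq r/2$ and $M\geq4|\Lambda|/(r\epsilon)$, then
\[\sum_ih_\rho(x_i)+\frac{\rho M}2\dist(x,\mathcal A)^2\geq-2\epsilon s\qquad\text{for all }x\in\R^m.\]
\end{lemma}
\begin{proof}
Define the $2$-Lipschitz function
\[\underline h(t)=\begin{cases}|t|,&t<0,\\-\min\{t^2/2,\ (1-r/4)t\},&t\geq0.\end{cases}\]
Then $h_\rho\geq\underline h$. This is clear for $t<0$. For $t\geq0$, it follows from $g(t)\geq t-t^2/2$ and $g(t)+\rho t^2/2\geq rt/4$. The latter holds because $g(t)\geq t/2$ for $t\leq1$ and $\rho t^2/2\geq rt/4$ for $t\geq1$. Set
\[B=9R/r,\qquad\eta=\epsilon/(4B),\qquad\delta=\epsilon\eta^3/(2RB^2).\]

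First let $x\in\mathcal A$. For $u\in U$, write $H_u=\sum_a\underline h(x_{ua})$ and $\nu_u=\sum_a(-x_{ua})_+$. The positive entries of $x_u$ sum to $R+\nu_u$, so
\[H_u\geq\nu_u-(1-r/4)(R+\nu_u)\geq\tfrac r4\nu_u-R\geq-R.\]
Call $u$ \emph{bad} if $H_u<-2\eta B$. A bad $u$ has $\nu_u\leq4R/r$, and hence $\norm{x_u}_1=R+2\nu_u\leq B$. If $v$ is a neighbor of a bad $u$, the vector $y_v=\pi_{uv}x_u$ has $\norm{y_v}_1\leq B$, and by \eqref{eq:A} it does not depend on the choice of $u$. For these vertices define the lists
\[\Lambda_u=\{a:x_{ua}\geq\eta\},\qquad\Lambda'_v=\{a':y_{va'}\geq\eta^2\}.\]
Their sizes are at most $B/\eta$ and $B/\eta^2$ respectively.

Let $u$ be bad, and let $v$ be any of its neighbors. The entries of $x_u$ in $[0,\eta)$ contribute at least $-\eta B/2$ to $H_u$. Thus
\[-2\eta B>H_u\geq\nu_u-\sum_{a\in\Lambda_u}x_{ua}-\eta B/2,\]
and therefore
\[\sum_{a'\in\pi_{uv}(\Lambda_u)}y_{va'}\geq\sum_{a\in\Lambda_u}x_{ua}-\nu_u>\eta B.\]
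The sum on the left has at most $B/\eta$ terms, so one of them exceeds $\eta^2$. That is, $\pi_{uv}(\Lambda_u)$ meets $\Lambda'_v$. In particular, both lists are nonempty.

Label the bad vertices and their neighbors independently and uniformly from their lists, and label the other vertices arbitrarily. Every edge at a bad vertex is satisfied with probability at least $\eta^3/B^2$. The vertices of $U$ have equal degrees and the value is at most $\delta$, so at most $s\delta B^2/\eta^3$ vertices are bad. It follows that
\[\sum_i\underline h(x_i)=\sum_uH_u\geq-2\eta Bs-Rs\delta B^2/\eta^3=-\epsilon s.\]

Now let $x\in\R^m$ be arbitrary, and put $\Delta=\dist(x,\mathcal A)$. Comparing $x$ with its projection onto $\mathcal A$ and using the Lipschitz bound on $\underline h$, we obtain
\[\sum_ih_\rho(x_i)+\frac{\rho M}2\Delta^2\geq-\epsilon s-2\sqrt m\,\Delta+\frac{rM}4\Delta^2\geq-\epsilon s-\frac{4m}{rM}\geq-2\epsilon s.\qedhere\]
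\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (i) follows from Theorems~\ref{thm:convex}--\ref{thm:hard} and \eqref{eq:max}, since $1/r-1\in(0,1/r]$ when $r<1$.

For (ii), note that $\log(7/2)>5/4$, so by concavity $g(t)\geq t/2$ on $[0,5/2]$. If $r\geq2/5$, then $g(1/r)\geq1/(2r)=\max_t\mu_r(t)$. Hence $e_r$ vanishes on $[1/r,\infty)$, and Theorems~\ref{thm:alg} and~\ref{thm:hard}(a) together cover every tolerance.

For (iii), let $e$ be any tolerance. The objective $F$ does not depend on $b$, and scaling $b$ up sends $r$ to $0$ and $\psi(r)$ to $\infty$. Fix a rational $b$ with $\psi(r)>\sup_te(t)$. A point that satisfies \eqref{eq:accurate} for all $\bO\in\Sp$ is $e$-accurate for this $b$, so Theorem~\ref{thm:hard}(a) applies.
\end{proof}

\end{document}
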